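# Inferring Deterministic Regular Expressions with Counting from DFAs in Polynomial Time for Every Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic regular expressions with counting are the formal model of content models in XML Schema. Schema inference typically builds an automaton and then converts it to an expression, but efficient conversions are known only for subclasses. For the full class, the best known procedure for deciding whether a DFA has an equivalent expression needs exponential space. In this paper, we solve this problem in time $f(\Delta)N^{O(1)}$, where $N$ is the number of states and $\Delta$ is the largest number of transitions leaving a state. Thus the time is polynomial for every fixed alphabet, with a degree independent of the alphabet. If an expression exists, we return one with the fewest symbol occurrences, written with shared subexpressions. First, we confine all counters to single-occurrence expressions of bounded size. Then, we recover their operands and their counters from the automaton. Finally, we assemble the result by dynamic programming. For arbitrary alphabets, we obtain an exponential-time algorithm, even for nondeterministic automata, and a polynomial-time test of equivalence between a DFA and a deterministic expression with counting.

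**Keywords:** Schema inference · Deterministic regular expressions · Counting · Definability

## 1 Introduction

XML Schema builds content models from sequence, choice and numerical occurrence constraints, and requires them to be deterministic in the weak sense [6,8]. Not every regular language has such a description. A system that learns an automaton from XML documents therefore has to decide whether the automaton can be written as a deterministic regular expression with counting, and has to find that expression. In this paper, we study this problem with no restriction on the expression.

Existing learning algorithms make the conversion tractable by restricting the target. Bex et al. [1] and Freydenberger and Kötzing [5] infer single-occurrence regular expressions. Wang and Chen add counting, and obtain the classes ECsore [12] and RCsore [13]. Their algorithm for RCsores first determines the structure of an expression, and then its counters. In all these classes a symbol occurs at most once. RCsores also forbid repeating a counted subexpression that is surrounded only by optional material. Yet this pattern adds expressive power: Gelade et al. [6] showed that $(a^{[2,3]}b?)^*$ has no equivalent deterministic expression without counting.

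Without counting, the conversion problem is well understood. Brüggemann-Klein and Wood [2] solved it in polynomial time for DFAs, using the *orbit property* of the minimal automaton. For regular expressions as input, it is PSPACE-complete [4,10]. With counting, Latte and Niewerth [9] proved that an expression of exponential size suffices, and concluded that the problem for DFAs is in EXPSPACE. To our knowledge, this is the best published upper bound, even for a two-letter alphabet.

There are two obstacles to a better algorithm. The first is that the orbit property fails. The expression $((a^{[1,2]}|c)^{[2,2]})^*$, a variant of an example in [6,8], defines the words that contain $aa$ or have even length. Its minimal DFA has a strongly connected component that contains final states and is also left from a non-final state. The second is that a language does not determine the languages of the subexpressions. For instance, the expressions $(a^{[2,k]}b?)^*$ are equivalent for all $k\ge3$. We overcome both obstacles by locating small single-occurrence expressions inside an arbitrary deterministic expression. As in [13], we treat their structure and their counters separately.

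The main contributions are the following.

- We characterize the definable languages by five rules. All intermediate languages are obtained by cutting the given DFA (Theorem 1).
- For a DFA with $N$ states and out-degree at most $\Delta$, we decide definability and compute an expression with the fewest symbol occurrences, in time $f(\Delta)N^{O(1)}$ (Theorem 2).
- For arbitrary alphabets, definability is in EXPTIME for NFAs and standard regular expressions (Corollary 1). Determinization followed by [9] gives doubly exponential space.
- For arbitrary alphabets and binary counter values, equivalence of a DFA and a deterministic expression with counting is decidable in polynomial time (Theorem 3).

Section 2 contains the definitions. Section 3 presents the algorithm and proves it correct. Section 4 gives the results for arbitrary alphabets, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Regular Expression with Counting

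Expressions over a finite alphabet $\Sigma$ are built from letters by $r|s$, $rs$, $r?$ and $r^{[m,n]}$, where $m\ge1$ is an integer and $\max(m,2)\le n\le\infty$. We have $\mathcal L(r^{[m,n]})=\bigcup_{m\le i\le n}\mathcal L(r)^i$. Bounds are written in binary. The star and the lower bound $0$ are expressed with $?$.

We regard $\emptyset$ and $\{\varepsilon\}$ as definable and exclude them from now on. For all other languages, the constants $\emptyset$ and $\varepsilon$ can be eliminated in the usual way, which preserves determinism and adds no letters. The *width* of $r$ is its number of letter occurrences. We call $r$ *nullable* if $\varepsilon\in\mathcal L(r)$.

For a language $L$, let $L^\circ=L\setminus\{\varepsilon\}$ and $v^{-1}L=\{w: vw\in L\}$. Let $\mathrm{first}(L)$ be the set of first letters of words of $L$, and let
$$\mathrm{ext}(L)=\{a\in\Sigma: v\in L \text{ and } vaw\in L\text{ for some } v,w\in\Sigma^*\}.$$
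Note that $\mathrm{first}(L)\subseteq\mathrm{ext}(L)$ if $\varepsilon\in L$. A *prefix of $L$* is a prefix of a word of $L$.

### 2.2 Determinism

The letter occurrences of $r$ are its *positions*. Reading $r$ as an expression over its positions gives its *marked language*.

**Definition 1 (Determinism [2,6,8]).** An expression is *deterministic* if, whenever $vx$ and $vy$ are prefixes of its marked language and $x\ne y$ are positions, $x$ and $y$ carry different letters. A language is *definable* if a deterministic expression defines it.

Equivalently, distinct prefixes of the marked language spell distinct words. The next lemma is standard (cf. [2,3,8]).

**Lemma 1.** *Subexpressions of a deterministic expression are deterministic. Let $r$ and $s$ be deterministic. Then $r?$ is deterministic, $r|s$ is deterministic iff $\mathrm{first}(\mathcal L(r))\cap\mathrm{first}(\mathcal L(s))=\emptyset$, and $rs$ is deterministic iff $\mathrm{ext}(\mathcal L(r))\cap\mathrm{first}(\mathcal L(s))=\emptyset$.*

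*Proof.* All marked words of a subexpression can be placed in one fixed context. So a conflict in a subexpression is a conflict in the whole expression. The claims on $r?$ and $r|s$ are immediate. In $rs$, only a position $x$ of $r$ and a position $y$ of $s$ can conflict. They follow a common prefix iff $x$ extends a complete marked word of $r$ and $y$ begins a marked word of $s$. Since $r$ is deterministic, the letters of such positions $x$ form exactly $\mathrm{ext}(\mathcal L(r))$. ∎

### 2.3 Factors and Cut Automata

Unless called complete, a DFA is partial and trim. For a state $q$, let $\mathrm{out}(q)$ be the set of letters on transitions leaving $q$, and let $\mathrm{dist}(q)$ be the length of a shortest word accepted from $q$. The *out-degree* of the DFA is $\max_q|\mathrm{out}(q)|$. Letters that label no transition are ignored.

**Definition 2 (Factor).** A *slice* of $L$ is a nonempty language $(v^{-1}L)\cap A\Sigma^*$ with $A\subseteq\Sigma$. A language $X\subseteq\Sigma^+$ is a *factor* of $L$ if $XY$ is a slice of $L$ for some $Y$ with $\mathrm{ext}(X)\cap\mathrm{first}(Y)=\emptyset$.

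Every slice is a factor, by taking $Y=\{\varepsilon\}$. The languages $L$ and $L^\circ$ have the same factors. The following construction generalizes the cuts of [2].

**Definition 3 (Cut Automaton).** Let $M$ be a DFA, $q$ a state, $\ell\ge0$, and $A,B\subseteq\Sigma$. The automaton $M[q,A,\ell,B]$ has the states of $M$ and a new non-final initial state, which copies the transitions of $q$ on $A$. Its final states are the states $q'$ of $M$ with $\mathrm{dist}(q')=\ell$. The transitions on $B$ that leave these states are deleted, and the result is trimmed.

**Lemma 2.** *Let $M$ accept $L$. Suppose that $X\subseteq\Sigma^+$, that $XY=(v^{-1}L)\cap A\Sigma^*\ne\emptyset$, that $\mathrm{first}(Y)\subseteq B$, and that $\mathrm{ext}(X)\cap B=\emptyset$.*

1. *For every prefix $w$ of $X$, we have $w^{-1}(XY)=(w^{-1}X)Y$.*
2. *If $v$ leads to $q$ and $\ell$ is the length of a shortest word of $Y$, then $M[q,A,\ell,B]$ accepts $X$.*
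3. *Every factor of $X$ is a factor of $L$.*

*Proof.* (1) Let $ww'=xy$ with $x\in X$ and $y\in Y$. If $x$ were a proper prefix of $w$, the next letter would lie in $\mathrm{ext}(X)\cap\mathrm{first}(Y)$. So $w$ is a prefix of $x$. The other inclusion is clear.

(2) Let $w$ be a nonempty prefix of $X$. By (1), the state of $M$ after $vw$ accepts $(w^{-1}X)Y$. Its distance is therefore $\ell$ iff $w\in X$. Its outgoing letters are $\mathrm{first}(w^{-1}X)$, together with $\mathrm{first}(Y)$ if $w\in X$. In the latter case $\mathrm{first}(w^{-1}X)\subseteq\mathrm{ext}(X)$, so the deletion removes exactly $\mathrm{first}(Y)$. By induction on length, the words that have a run are the prefixes of $X$, and the accepted words are those of $X$.

(3) Let $X'Y'=(w^{-1}X)\cap A'\Sigma^*$ witness that $X'$ is a factor of $X$. We may take $A'=\mathrm{first}(X')$. If $w\in X$, then $A'\subseteq\mathrm{ext}(X)$, so $A'$ misses $\mathrm{first}(Y)$. In either case, (1) gives $X'Y'Y=w^{-1}(XY)\cap A'\Sigma^*$, which is a slice of $L$. The set $\mathrm{ext}(X')$ misses $\mathrm{first}(Y')$. If $\varepsilon\in Y'$, then $wX'\subseteq X$, so $\mathrm{ext}(X')\subseteq\mathrm{ext}(X)$ also misses $\mathrm{first}(Y)$. Hence it misses $\mathrm{first}(Y'Y)$. ∎

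Let $M$ have $N$ states and out-degree at most $\Delta$. Consider the nonempty languages $X$ accepted by the automata $M[q,A,\mathrm{dist}(q'),B]$ with $A\subseteq\mathrm{out}(q)$ and $B\subseteq\mathrm{out}(q')$. Let $\mathcal F(M)$ consist of all these $X$ and all $X\cup\{\varepsilon\}$. Then
$$|\mathcal F(M)|\le 2N^24^\Delta,$$
and each member has a DFA with at most $N+1$ states and out-degree at most $\Delta$.

If $C^\circ$ is a factor of $\mathcal L(M)$, then $C\in\mathcal F(M)$. Indeed, in Lemma 2(2) take $B=\mathrm{first}(Y)$, and let $q'$ be the state after $v$ and a word of $C^\circ$.

## 3 Inference of Deterministic Expressions with Counting

The algorithm has three steps. (1) It computes $\mathcal F(M)$. (2) It lists the rules by which a member of $\mathcal F(M)$ can be composed from others. (3) It finds a cheapest derivation of $\mathcal L(M)$.

**Algorithm 1.** *InfCounting*

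**Input:** a DFA $M$.
**Output:** a deterministic expression of least width for $\mathcal L(M)$, or "not definable".

1. Compute $\mathcal F(M)$, and list the rules (R1)–(R4) among its members (Sect. 3.1).
2. For each $C\in\mathcal F(M)$ and each candidate outline for $C$ (Sect. 3.3):
   - recover an assignment $\sigma$ and a DFA $D$ over tokens (Sect. 3.3);
   - recover a core $E$ with $\mathcal L(E)=\mathcal L(D)$ (Sects. 3.2 and 3.4);
   - if $(E,\sigma)$ is a presentation of $C$ with operands in $\mathcal F(M)$, list it as a rule (R5).
3. Return the expression of a cheapest derivation of $\mathcal L(M)$, or "not definable" if there is none (Sect. 3.5).

### 3.1 Confining Counters to Single-Occurrence Expressions

The language below a counter need not be a factor. We therefore descend past the counter until we reach subexpressions whose languages are factors, and treat everything in between as one operation.

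**Definition 4 (Core).** A *core* is an expression $s$ or $h$ of the grammar
$$s::=x\ \big|\ (s|s)\ \big|\ p?\,s\ \big|\ s\,t?\ \big|\ s^{[m,n]},\qquad h::=s?\ \big|\ (h|h)\ \big|\ hh\ \big|\ h^{[1,n]},$$
over symbols called *tokens*, each of which occurs once. Tokens in the roles $x$, $p$ and $t$ are *atoms*, *prefix tokens* and *tail tokens*. The nodes of sort $s$ or $h$ are the *subcores*. Those of sort $s$ are *solid*, and those of sort $h$ are *hollow*. Disjunctions and concatenations are *binary* subcores.

The hollow subcores are exactly the nullable ones. Atoms and prefix tokens are called *leading*. We define *followers* as follows.

- The followers of $p$ in $p?\,s$ are the leading tokens of $s$.
- The followers of an atom or tail token $y$ are all leading tokens of the core, and every $t$ such that the core contains $s\,t?$ with $y$ in $s$.

Followers do not depend on the counters. A token word is *legal* if its first token, if any, is leading and each later token is a follower of its predecessor.

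By induction, the tokens that begin words of a subcore are its leading tokens. The tokens that end its words are its atoms and tail tokens. Hence all words of a core are legal. We also have:

> (†) If a word of a subcore $f$ ends with $y$, and a tail token $t$ of $f$ is a follower of $y$, then appending $t$ gives a word of $f$.

Indeed, this last $y$ is matched inside an occurrence of $s\,t?$ whose $t?$ is still empty.

**Definition 5 (Presentation).** Let $\sigma$ assign a nonempty language $\sigma(y)\subseteq\Sigma^+$ to each token of a core $E$, and put $A_y=\mathrm{first}(\sigma(y))$. Then $(E,\sigma)$ is a *presentation* of the language $\sigma(\mathcal L(E))$ if the following hold.

- **(A1)** The sets $A_y$ of the leading tokens are pairwise disjoint. So are those of the followers of any one token.
- **(A2)** If $y'$ is a follower of $y$, then $\mathrm{ext}(\sigma(y))\cap A_{y'}=\emptyset$.

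The *operands* are $\sigma(x)$ for the atoms $x$, and $\sigma(y)\cup\{\varepsilon\}$ for the other tokens $y$. An *instance* results from replacing each $x$, $p?$ and $t?$ by an expression for its operand.

**Example 1.** The expression $((ab)^{[2,3]}(cc?)?\,|\,d)^{[1,\infty]}$ is an instance of the core $(x^{[2,3]}t?\,|\,x')^{[1,\infty]}$, with $\sigma(x)=\{ab\}$, $\sigma(t)=\{c,cc\}$ and $\sigma(x')=\{d\}$.

A *parse* of a nonempty word is a factorization $w_1\cdots w_k$ together with a legal token word $y_1\cdots y_k$, such that $w_i\in\sigma(y_i)$ for $i<k$, and $w_k$ is a nonempty prefix of $\sigma(y_k)$.

**Lemma 3.** *Let $(E,\sigma)$ be a presentation of $C$.*

1. *Every nonempty word has at most one parse.*
2. *An instance formed from deterministic expressions is deterministic and defines $C$.*
3. *If $vy$ is a prefix of $\mathcal L(E)$ and $w\in\sigma(v)$, then*
$$(w^{-1}C)\cap A_y\Sigma^*=\sigma(y)\cdot\sigma\big((vy)^{-1}\mathcal L(E)\big).$$
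*In particular, every $\sigma(y)$ is a factor of $C$.*
4. *If $C$ has a DFA of out-degree at most $\Delta$, then $E$ has at most $\Delta+\Delta^2$ tokens.*

*Proof.* (1) By (A1), the first letter determines $y_1$. For nonempty $w$, a parse of $wa$ truncates to a parse of $w$, which is unique by induction. The letter $a$ either continues $w_k$ or begins a follower of $y_k$. The latter requires $w_k\in\sigma(y_k)$, and then every continuing letter is in $\mathrm{ext}(\sigma(y_k))$. So (A1) and (A2) leave at most one possibility.

(2) The instance defines $C$ by substitution. Each nonempty prefix of its marked language yields a parse of the word that it spells. This parse is unique, and the deterministic operands determine the positions within each $w_i$. So distinct marked prefixes spell distinct words.

(3) The inclusion $\supseteq$ is clear. Let $waw'\in C$ with $a\in A_y$. Its factorization along a word of $\mathcal L(E)$ truncates to a parse of $wa$. By (1), this is the parse along $vy$ with last piece $a$, which gives $\subseteq$. The first letters of $\sigma((vy)^{-1}\mathcal L(E))$ belong to followers of $y$. Hence $\sigma(y)$ is a factor by (A2).

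(4) The leading tokens have disjoint nonempty sets $A_y\subseteq\mathrm{first}(C)$, so there are at most $\Delta$ of them. For an atom $x$, choose $vx\in\mathcal L(E)$ and $w\in\sigma(vx)$. By (†) and (A1), the tail followers of $x$ have disjoint nonempty sets $A_t\subseteq\mathrm{first}(w^{-1}C)$. So there are at most $\Delta$ of them. Every tail token is a follower of some atom. ∎

**Lemma 4.** *Let $r$ be a deterministic expression whose outermost operator is a counter. Then $\mathcal L(r)$ has a presentation whose operands are defined by pairwise disjoint proper subexpressions of $r$.*

*Proof.* Translate $r$ from the top down into a core $E$.

- A letter, or a concatenation of two non-nullable expressions, becomes a new atom.
- In a concatenation with exactly one nullable operand, that operand becomes $p?$ or $t?$ for a new token. The other operand is translated.
- In all other cases, the operator is kept and its operands are translated.

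To fit the grammar, we drop $?$ on a nullable operand, add $?$ to a solid operand of a nullable disjunction, and set the lower bound of a counter on a nullable operand to $1$. These changes preserve the marked language.

Let $r_y$ be the subexpression replaced by the token $y$, and put $\sigma(y)=\mathcal L(r_y)^\circ$. The marked language of $r$ arises from $\mathcal L(E)$ by substituting the nonempty marked words of the $r_y$.

For each token $y$ there is a word $v$ such that $vyy'$ is a prefix of $\mathcal L(E)$ for *all* followers $y'$ of $y$. For a prefix token, take $v=\varepsilon$. Otherwise write $E=f^{[m,n]}$, take $vy\in\mathcal L(f)$, and use (†) and $n\ge2$. Also, every leading token can come first. Different tokens have disjoint sets of positions, so the determinism of $r$ gives (A1).

For (A2), a letter of $\mathrm{ext}(\sigma(y))$ is carried by a position $\xi$ that extends a nonempty complete marked word of $r_y$. After a marked word for $v$ and this word, $\xi$ is possible, and so is every first position $\xi'$ of $r_{y'}$. It suffices to show $\xi\ne\xi'$. This is clear if $y\ne y'$. If $y=y'$, then $y$ is an atom. If $r_y$ is a letter, there is no $\xi$. Otherwise $r_y=r_1r_2$ with non-nullable operands, so $\xi$ lies in $r_2$ and $\xi'$ lies in $r_1$. ∎

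We use the following *rules* for obtaining a language $C$ from operands $C_i$.

- **(R1)** $C=\{a\}$ for a letter $a$, with no operands.
- **(R2)** $C=C_1\cup\{\varepsilon\}$.
- **(R3)** $C=C_1\cup C_2$, where $\mathrm{first}(C_1)\cap\mathrm{first}(C_2)=\emptyset$.
- **(R4)** $C=C_1C_2$, where $\mathrm{ext}(C_1)\cap\mathrm{first}(C_2)=\emptyset$.
- **(R5)** $C$ has a presentation with operands $C_1,\dots,C_k$, one for each token.

A *derivation* is a finite tree of rule applications. Its *cost* is its number of applications of (R1).

**Theorem 1.** *The language $L$ of a DFA $M$ is definable iff it has a derivation all of whose languages belong to $\mathcal F(M)$. The least cost of such a derivation equals the least width of a deterministic expression for $L$.*

*Proof.* By Lemmas 1 and 3(2), a derivation yields a deterministic expression whose width is its cost.

Conversely, let $r$ be deterministic, and let $\mathcal L(r)^\circ$ be a factor of $L$. This holds in particular if $\mathcal L(r)=L$. We construct by induction a derivation of $\mathcal L(r)$ in $\mathcal F(M)$ whose cost is at most the width of $r$.

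Lemma 1 or Lemma 4 supplies a rule whose operands $C_i$ are defined by disjoint proper subexpressions. By Lemma 2(3), it suffices to show that each $C_i^\circ$ is a factor of $C=\mathcal L(r)$. For (R2) and (R3), it is a slice. For (R4), we have
$$C_1^\circ C_2=C\cap\mathrm{first}(C_1)\Sigma^*,\qquad C_2^\circ=(w^{-1}C)\cap\mathrm{first}(C_2)\Sigma^*\quad(w\in C_1^\circ),\tag{1}$$
where the second identity follows from Lemma 2(1). For (R5), apply Lemma 3(3). ∎

### 3.2 Comparing a Core with a DFA

Unfolding nested counters can give an exponentially large automaton. In this section, we compare a core with a DFA without unfolding it.

A core is *reduced* if neither of the following rewritings applies:
$$(s?)^{[1,n]}\to(s^{[1,n]})?,\qquad (f^{[a,b]})^{[m,n]}\to f^{[am,bn]}\quad\text{if } b\ge2a-1.$$
The second is valid because $(j+1)a\le jb+1$ for all $j\ge1$, so the intervals $[ja,jb]$ leave no gaps. Reduction takes polynomial time. It preserves the language, the tokens and their followers.

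A *tower* is a maximal chain of directly nested counters. In a reduced core, each tower stands on an atom or a binary subcore. Each of its counters $[a,b]$, other than the outermost one, satisfies $2\le a\le b\le2a-2$.

The *frame* of a reduced core is obtained by erasing the counters and labelling each atom and binary subcore with its *multiplier*. This is the product of the lower bounds in the tower standing on it, or $1$ if there is no tower.

**Counting by intervals.** For a subcore $f$ and a nonempty word $w$ over its tokens, let
$$I_f(w)=\{k\ge1: w\text{ is a product of }k\text{ nonempty words of }\mathcal L(f)\}.$$
Analogous sets are used in [11] for membership in unordered single-occurrence expressions. We have $I_x(x^k)=\{k\}$, $I_{s?}=I_s$, and
$$I_{f^{[m,n]}}(w)=\{j\ge1:[jm,jn]\cap I_f(w)\ne\emptyset\}.\tag{2}$$

For a binary subcore $g$, cut $w$ into maximal *blocks* over the tokens of its two sides. Then $I_g(w)$ is the elementwise sum of the contributions of the blocks. A block $w'$ of a side $f$ contributes $I_f(w')$, with three exceptions.

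- In $p?\,s$, a block over $p$ contributes $\{0\}$ if it is a single $p$ and is not last. Otherwise it contributes $\emptyset$.
- In $s\,t?$, a block over $t$ contributes $\{0\}$ if it is a single $t$ and is not first. Otherwise it contributes $\emptyset$.
- In $h_1h_2$, a block $w'$ of $h_2$ that is not first contributes $I_{h_2}(w')+\{-1,0\}$. The reason is that its first piece may or may not be joined to the last piece of the preceding block.

By induction, every $I_f(w)$ is an interval, possibly empty. A nonempty word $w$ belongs to $\mathcal L(E)$ iff $1\in I_E(w)$.

**Contraction.** Let $G$ be a set of disjoint binary subcores of $E$. The core $E/G$ is obtained by replacing each $g\in G$ by a new atom $z_g$ if $g$ is solid, and by $z_g?$ if $g$ is hollow. Substituting $\mathcal L(g)^\circ$ for each $z_g$ turns $\mathcal L(E/G)$ into $\mathcal L(E)$. The next lemma reverses this substitution without knowing any upper bound.

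**Lemma 5.** *Let $E$ be a reduced core, and let $D$ be a complete DFA with $K$ states for $\mathcal L(E)$. Then the product of the lower bounds above any atom is at most $K$. From $D$, $G$ and the frame of $E$, a complete DFA with $2K$ states for $\mathcal L(E/G)$ can be computed in polynomial time.*

*Proof.* Let $x$ be an atom of a subcore $f$, and let $\Pi$ be the product of the lower bounds above $x$ within $f$. By induction, $x^\Pi$ is the shortest nonempty word of $\mathcal L(f)\cap x^*$. For $f=E$, pumping in $D$ gives $\Pi\le K$.

Fix one such word $\omega(f)=x^\Pi$ for each $f$. Then $I_f(\omega(f))=\{1\}$. For $g\in G$, define two words of $\mathcal L(g)$, which depend only on the frame:

| $g$ | $\alpha_g$ | $\beta_g$ |
|---|---|---|
| $f_1\mid f_2$ | $\omega(f_1)$ | $\omega(f_2)$ |
| $p?\,s$ | $p\,\omega(s)$ | $p\,\omega(s)$ |
| $s\,t?$ | $\omega(s)\,t$ | $\omega(s)\,t$ |
| $h_1h_2$ | $\omega(h_1)\omega(h_2)$ | $\omega(h_1)\omega(h_2)$ |

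Let $\rho$ be a product of $k$ words that alternate between $\alpha_g$ and $\beta_g$. The block rules give $I_g(\rho)=\{k\}$ in the first three cases, and $I_g(\rho)=[k,2k]$ in the last.

Let $\varphi(w)$ replace each $z_g$ in $w$ by $\alpha_g$ at odd places and by $\beta_g$ at even places. We claim that $w\in\mathcal L(E/G)$ iff $\varphi(w)\in\mathcal L(E)$.

The forward direction follows by substitution. Conversely, suppose that $\varphi(w)$ arises by substitution from $w'\in\mathcal L(E/G)$. The subcores have disjoint tokens, so $w$ and $w'$ can differ only in the lengths of their maximal runs of the letters $z_g$. For solid $g$, corresponding runs have equal length. For hollow $g$, the run in $w'$ is at least as long as the run in $w$. In that case $z_g$ occurs as $z_g?$, so surplus occurrences can be deleted. Hence $w\in\mathcal L(E/G)$.

The required DFA runs $D$ on $\varphi(w)$, using one extra bit for the parity. ∎

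**Lemma 6.** *Given a core $E$ and a complete DFA $D$ over its tokens, one can decide in polynomial time whether $\mathcal L(E)=\mathcal L(D)$.*

*Proof.* Reduce $E$, and let $D$ have $K$ states. For a subcore $f$, let $\pi_f$ and $b_f$ be the products of the lower bounds and of the upper bounds, respectively, of the counters strictly above $f$.

*Step 1: necessary conditions.* Suppose that the languages are equal. Then $\pi_f\le K$ by Lemma 5. We claim that $b_f<2K$ whenever $b_f$ is finite.

If $f$ is an atom, call it $z$. If $f$ is binary, contract it to $z$. The resulting language has a complete DFA with $2K$ states, and its longest power of $z$ is $z^{b_f}$. So $b_f<2K$ by pumping. If $f$ lies within a tower, below the outermost counter, the remaining counters of that tower are finite. Then $b_f\le b_g<\infty$ for the base $g$ of the tower. In the remaining cases, $b_f$ is $1$ or equals $b_g$ for the nearest binary ancestor $g$.

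We reject if one of these conditions fails, and assume them from now on.

*Step 2: the tests that a context can apply to a count.* We assign to each $f$ a threshold $\theta_f$ and a family $\mathcal J_f$ of sets of positive integers.

If $b_f<\infty$, let $\theta_f=b_f+1$, and let $\mathcal J_f$ contain all subsets of $[1,b_f]$.

If $b_f=\infty$, let $g$ be the parent of $f$. Put $\theta_f=m(\theta_g+2m\pi_g)$ if $g=f^{[m,n]}$, and $\theta_f=\theta_g$ otherwise. Let $\mathcal J_f$ contain the sets $J$ such that
$$J+\pi_f\subseteq J,\qquad\text{and}\qquad k\ge\theta_f,\ k+\pi_f\in J\ \Longrightarrow\ k\in J.$$

In both cases, membership in $J$ has period $\pi_f$ from $\theta_f$ on. In the second case, a counter increases $\theta/\pi$ by $2m\le2K$. So all thresholds are $O(K^2|E|)$. A subcore whose parent is not a counter has the same family as its parent. We need two closure properties.

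(i) If $J\in\mathcal J_f$ and $i\ge0$, then $\{k\ge1:k+i\in J\}\in\mathcal J_f$.

(ii) If $g=f^{[m,n]}$ and $J\in\mathcal J_g$, then $J'=\bigcup_{j\in J}[jm,jn]\in\mathcal J_f$.

Property (i) is immediate. So is (ii) if $b_f<\infty$ or $J=\emptyset$. Otherwise, note that $\min J<\theta_g+\pi_g$, and distinguish three cases.

- If $n=\infty$, then $J'=[m\min J,\infty)$ and $m\min J\le\theta_f$.
- If $m=n$, then $b_g=\infty$ and $J'=mJ$. This set is closed under adding $m\pi_g=\pi_f$, and is periodic from $m\theta_g$ on.
- If $m<n<\infty$, then $b_g=\infty$, and again $J'+\pi_f\subseteq J'$. The set $J$ contains some $j$ with $m\pi_g\le j\le\theta_g+2m\pi_g$, and all $j+i\pi_g$ with $i\ge0$. For $j'\ge m\pi_g$ we have $j'n\ge j'm+j'\ge(j'+\pi_g)m$. So the corresponding intervals overlap, and $J'\supseteq[\theta_f,\infty)$.

*Step 3: bounded intervals suffice.* Write $I\approx_f I'$ if $I$ and $I'$ meet the same members of $\mathcal J_f$. By (i), equivalent sets of positive integers stay equivalent when the same set of nonnegative integers is added to both. By (ii), the operation (2) maps $\approx_f$-equivalent sets to $\approx_g$-equivalent sets.

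To *shorten* an interval $[l,u]$ at $f$, first replace $u$ by $\min(u,\max(l,\theta_f)+\pi_f-1)$. Then subtract $\pi_f$ from both ends as long as $l\ge\theta_f+\pi_f$. The result is $\approx_f$-equivalent to $[l,u]$ and lies in $[0,\theta_f+2\pi_f]$.

Define $\hat I_f(w)$ by the same rules as $I_f(w)$, but add contributions from left to right and shorten after each addition. At an atom, each letter contributes $\{1\}$. By induction,
$$\hat I_f(w)\approx_f I_f(w).$$
Two details are needed here. First, a partial sum contains $0$ only after an initial block $p$, and then it is exactly $\{0\}$ in both computations. Second, the summand $\{-1,0\}$ is always preceded by a partial sum of positive integers, and together they form a set of nonnegative integers.

Since $\{1\}\in\mathcal J_E$, a nonempty word $w$ is in $\mathcal L(E)$ iff $1\in\hat I_E(w)$.

*Step 4: tables.* Let $T_f$ be the set of triples $(q,q',\hat I_f(w))$, where $w$ is a nonempty word over the tokens of $f$ that leads $D$ from $q$ to $q'$. Each table has polynomial size. We compute the tables from the bottom up.

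For an option, copy the table. For a counter, apply (2) to each entry. For an atom or a binary subcore, search from each $q$ the graph whose vertices record the current state, the current partial sum and the side of the last block. An edge reads one letter of the atom, or one block of the other side. The possible blocks are given by the tables of the two sides. For a prefix or tail token, it suffices to distinguish one letter from a longer run.

Finally, $\mathcal L(E)=\mathcal L(D)$ iff the languages agree on $\varepsilon$ and, for every $(q_0,q',I)\in T_E$ with $q_0$ initial, $q'$ is final exactly when $1\in I$. ∎

### 3.3 Recovering the Operands

The *outline* of a presentation with a reduced core consists of the frame and the sets $A_y$. Let $\tau(N)$ be the largest number of divisors of an integer in $[1,N]$.

**Lemma 7.** *Let $M_C$ be a DFA for $C$ with $N$ states and out-degree at most $\Delta$.*

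1. *From $M_C$ and the outline of a presentation $(E,\sigma)$ of $C$, one can compute in polynomial time a cut automaton of $M_C$ for each $\sigma(y)$, and a complete DFA for $\mathcal L(E)$.*
2. *In time $(2^\Delta\tau(N))^{O(\Delta^2)}N^{O(1)}$, one can list candidates that include, up to renaming of tokens, all outlines of presentations of $C$.*

*Proof.* (1) Let $y$ be a leading token of a subcore $f$. Let $\mu_y(f)$ be the least length of a word in $\sigma(v)$, over all $v\in\mathcal L(f)$ that begin with $y$. Put $\mu(f)=\min_y\mu_y(f)$. By (A1), $\mu_y(E)$ is the length of a shortest word of $C\cap A_y\Sigma^*$. It is at most $N$, and can be read from $M_C$.

These numbers can be propagated downwards. If $f$ is a tower with multiplier $m$ standing on $g$, then
$$\mu(f)=m\,\mu(g),\qquad \mu_y(f)=\mu_y(g)+(m-1)\,\mu(g).\tag{3}$$
If $g$ is a subcore directly below an option or a binary subcore $f$, then $\mu_y(g)=\mu_y(f)$ for the leading tokens $y$ of $g$. We thus obtain the length $\lambda_y$ of a shortest word of $\sigma(y)$ for each leading token. For an atom, $\lambda_x=\mu_x(x)$. For a prefix token, $\lambda_p=\mu_p(p?\,s)-\mu(s)$.

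Let $B_y$ be the union of the sets $A_{y'}$ over the followers $y'$ of $y$. For leading $y$, Lemma 3(3) gives $C\cap A_y\Sigma^*=\sigma(y)Y$ with $\mathrm{first}(Y)\subseteq B_y$. Take a shortest word of this language. Its prefix $w_y$ of length $\lambda_y$ belongs to $\sigma(y)$, and the rest is a shortest word of $Y$. By (A2) and Lemma 2(2), $\sigma(y)$ is accepted by
$$M_C[q_0,\ A_y,\ \mu_y(E)-\lambda_y,\ B_y].$$

For a tail token $t$, choose an atom $x$ of which $t$ is a follower. Let $\Pi$ be the product of the lower bounds above $x$, which the frame determines. Then $x^\Pi\in\mathcal L(E)$, and $x^\Pi t\in\mathcal L(E)$ by (†). Compute the state $q_t$ reached by $w_x^\Pi$, using repeated squaring. By Lemmas 3(3) and 2(2), $\sigma(t)$ is accepted by $M_C[q_t,A_t,0,B_t]$. Let $w_t$ be a shortest word of $\sigma(t)$.

By Lemma 3(1), a token word $y_1\cdots y_k$ belongs to $\mathcal L(E)$ iff it is legal and $w_{y_1}\cdots w_{y_k}\in C$. A DFA checks this by storing the last token and a state of $M_C$.

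(2) By Lemma 3(4), the frame has $O(\Delta^2)$ nodes. So there are $2^{O(\Delta^2)}$ frames if multipliers are ignored. For each of them, choose the sets $A_y\subseteq\mathrm{out}(q_0)$ of the leading tokens.

Next choose the multipliers from the top down. By (3), each one divides a number $\mu(f)\le N$ that is already known, so it has at most $\tau(N)$ possible values.

These choices determine the states $q_t$. Finally choose $A_t\subseteq\mathrm{out}(q_t)$ for each tail token. A candidate is discarded as soon as a step is impossible. ∎

**Example 2.** In Example 1, $\mu_x(E)=4$ and $\mu_{x'}(E)=1$. The multiplier of $x$ is $2$, and the others are $1$. This gives $\lambda_x=2$ and $w_x=ab$. The state $q_t$ is reached by $abab$, and $M_C[q_t,\{c\},0,\{a,d\}]$ accepts $\{c,cc\}$.

### 3.4 Recovering the Counters

Trying all towers simultaneously would make the degree of the polynomial depend on $\Delta$. Contraction allows us to choose at most two at a time, without backtracking.

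**Lemma 8.** *Given the frame of a reduced core $E$ and a complete DFA $D$ for $\mathcal L(E)$, one can compute in polynomial time a core with the same tokens, followers and language as $E$.*

*Proof.* Let $D$ have $K$ states. We first bound the counters by a standard pumping argument.

Suppose that the outermost counter $[m,n]$ of a tower has $m+K\le n<\infty$. Replace $n$ by $\infty$, and consider a match of a word with the new core. If an occurrence of this counter makes more than $n$ iterations, then $D$ is in the same state at two of its first $K+1$ iteration boundaries. Delete the iterations between them. At least $m$ iterations remain, and $D$ ends in the same state. Repeating this gives a word of $\mathcal L(E)$, so $D$ accepts the original word. Hence the replacement preserves the language. It also preserves the frame and reducedness.

We may therefore assume that each outermost upper bound is less than $2K$ or infinite. Every other counter $[a,b]$ has $2\le a\le b<2a$, and needs $O(\log a)$ bits. By Lemma 5, the lower bounds of a tower have product at most $K$. So a whole tower is described by $O(\log K)$ bits. We can thus list $K^{O(1)}$ towers, including the empty one, among which are all towers of $E$.

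Order the binary subcores $g_1,\dots,g_k$ so that ancestors come first. Let $E_i$ result from $E$ by contracting the maximal subcores among $g_{i+1},\dots,g_k$. Then $E_k=E$. By Lemma 5, we can compute a DFA $D_i$ for each $\mathcal L(E_i)$.

We construct cores $E'_i$ that agree with $E_i$ apart from the counters, and satisfy $\mathcal L(E'_i)=\mathcal L(D_i)$. The core $E_0$ has at most one tower. We try each listed tower and test the result by Lemma 6.

The core $E_i$ arises from $E_{i-1}$ by replacing $z_{g_i}$, or $z_{g_i}?$, by one binary operator with at most two towers below it. We make this replacement in $E'_{i-1}$ for each pair of listed towers that the grammar permits. We keep any result that Lemma 6 finds equivalent to $D_i$.

The pair used by $E$ always succeeds. Indeed, it applies the same language substitution to $\mathcal L(E'_{i-1})$ as to $\mathcal L(E_{i-1})$, and these languages are equal. We return $E'_k$. ∎

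### 3.5 Generating the Expression

**Theorem 2.** *Let $M$ be a DFA with $N$ states and out-degree at most $\Delta$. Algorithm InfCounting decides whether $\mathcal L(M)$ is definable by a deterministic regular expression with counting. If so, it returns one of least width, represented with shared subexpressions. Its running time is*
$$(2^\Delta\,\tau(N+1))^{O(\Delta^2)}\,N^{O(1)}.$$
*This is at most $f(\Delta)N^c$ for a computable function $f$ and an absolute constant $c$.*

*Proof.* Represent the members of $\mathcal F=\mathcal F(M)$ by minimal DFAs. The sets first and ext can be read from these DFAs. Under the side conditions of (R3) and (R4), the usual constructions for union and concatenation give DFAs of polynomial size. So each possible application of (R1)–(R4) is checked in polynomial time.

For (R5), take $C\in\mathcal F$ and a candidate from Lemma 7(2). Run the procedures of Lemmas 7(1) and 8. Discard the candidate if they fail or exceed their polynomial time bounds. Otherwise we have $\sigma$, $D$ and a core $E$, and Lemma 6 has verified that $\mathcal L(E)=\mathcal L(D)$.

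Check that the languages $\sigma(y)$ are nonempty and satisfy (A1) and (A2). If so, $\sigma(\mathcal L(E))$ has a DFA of polynomial size. It follows the unique parse of Lemma 3(1), storing the current token $y$, the state of $D$, and the state of the DFA for $\sigma(y)$. List the rule if this DFA accepts $C$ and all operands belong to $\mathcal F$.

Every listed rule is valid. Conversely, consider any presentation of $C$ with operands in $\mathcal F$, and reduce its core. By Lemmas 7 and 8, we list a presentation of $C$ with the same operands. By Theorem 1, it remains to find a cheapest derivation from the listed rules.

Some cheapest derivation repeats no language along a branch, since the inner derivation of a repeated language can replace the outer one. Its height is at most $|\mathcal F|$. For $i=1,\dots,|\mathcal F|$ and each $C\in\mathcal F$, compute the least cost of a derivation of height at most $i$, and record its last rule. A rule has at most $\Delta+\Delta^2$ operands, so finite costs have $O(|\mathcal F|\log(\Delta+1))$ bits. The recorded rules give the expression with shared subexpressions.

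The first time bound follows from $|\mathcal F|\le2N^24^\Delta$ and Lemma 7(2). For the second, use the divisor bound [7, Theorem 315]: for each $\eta>0$ there is an explicit constant $c_\eta$ such that every positive integer $k$ has at most $c_\eta k^\eta$ divisors. With $\eta=\Delta^{-2}$, we obtain $\tau(N+1)^{O(\Delta^2)}\le c_\eta^{O(\Delta^2)}(N+1)^{O(1)}$. ∎

A language has a single-occurrence expression with counting iff its least width equals the number of letters that occur in it. So the algorithm also decides definability in this class, which contains the ECsores and RCsores, within the same time bound.

## 4 Consequences for Arbitrary Alphabets

### 4.1 Definability

**Corollary 1.** *Given an NFA or a standard regular expression of size $k$ over any alphabet, one can decide in time $2^{O(k^3)}$ whether its language is definable by a deterministic regular expression with counting.*

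*Proof.* Determinization gives $N=2^{O(k)}$ and $\Delta\le k$. Apply Theorem 2 with $\tau(N+1)\le N+1$. ∎

### 4.2 Equivalence

When an expression is given, it supplies the outlines and the cuts, so nothing has to be enumerated.

**Theorem 3.** *Given a DFA $M$ and a deterministic regular expression with counting $r$, over any alphabet and with binary bounds, one can decide in polynomial time whether $\mathcal L(r)=\mathcal L(M)$.*

*Proof.* For all subexpressions, compute from the bottom up their nullability, their first letters and the lengths of their shortest words. Let $C=\mathcal L(M)$. If $r$ is a letter, the test is immediate.

Otherwise, consider the rule that Lemma 1 or Lemma 4 associates with $r$, and let $r_i$ be the subexpressions that define its operands. We compute candidates $C_i$ that equal $\mathcal L(r_i)$ whenever $\mathcal L(r)=C$. We put $\varepsilon$ into $C_i$ iff $r_i$ is nullable, and obtain $C_i^\circ$ as follows.

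- For (R2) and (R3), take $C\cap\mathrm{first}(\mathcal L(r_i))\Sigma^*$.
- For (R4), use the identities (1) and Lemma 2(2).
- For (R5), compute the core $E$ of Lemma 4 and reduce it. Its outline is known from $r$. Lemma 7(1) gives candidates for $\sigma$ and for a DFA $D$ of $\mathcal L(E)$.

Reject if a construction fails. Then check that the rule, applied to the $C_i$, yields $C$, as in the proof of Theorem 2. For (R5), this includes the test $\mathcal L(E)=\mathcal L(D)$ of Lemma 6. Finally, test recursively that $\mathcal L(r_i)=C_i$ for all $i$.

If $\mathcal L(r)=C$, all tests succeed. If all tests succeed, then $\mathcal L(r)=C$ by substitution. There is at most one call for each subexpression. Each candidate is, up to $\varepsilon$, the language of a cut automaton, so each level of recursion adds at most one state. Hence the total time is polynomial. ∎

## 5 Conclusion

We gave an algorithm that converts a DFA to a deterministic regular expression with counting whenever this is possible. It confines the counters to single-occurrence cores, recovers the operands of a core from shortest words, and recovers its counters by contraction. The result has least width. The running time is polynomial for every fixed alphabet, and more generally for every fixed out-degree, where the previous bound was exponential space.

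We have not shown that definability is polynomial when the out-degree is unbounded, and our function $f$ grows very fast. It also remains open whether the exponential time of Corollary 1 can be lowered to polynomial space, as it can for expressions without counting [4,10].

## References

1. Bex, G.J., Neven, F., Schwentick, T., Vansummeren, S.: Inference of concise regular expressions and DTDs. ACM Trans. Database Syst. **35**(2), 1–47 (2010)
2. Brüggemann-Klein, A., Wood, D.: One-unambiguous regular languages. Inf. Comput. **142**(2), 182–206 (1998)
3. Chen, H., Lu, P.: Checking determinism of regular expressions with counting. Inf. Comput. **241**, 302–320 (2015)
4. Czerwiński, W., David, C., Losemann, K., Martens, W.: Deciding definability by deterministic regular expressions. J. Comput. Syst. Sci. **88**, 75–89 (2017)
5. Freydenberger, D.D., Kötzing, T.: Fast learning of restricted regular expressions and DTDs. Theory Comput. Syst. **57**(4), 1114–1158 (2015)
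6. Gelade, W., Gyssens, M., Martens, W.: Regular expressions with counting: weak versus strong determinism. SIAM J. Comput. **41**(1), 160–190 (2012)
7. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 6th edn. Oxford University Press (2008)
8. Kilpeläinen, P., Tuhkanen, R.: One-unambiguity of regular expressions with numeric occurrence indicators. Inf. Comput. **205**(6), 890–916 (2007)
9. Latte, M., Niewerth, M.: Definability by weakly deterministic regular expressions with counters is decidable. In: MFCS 2015. LNCS, vol. 9234, pp. 369–381. Springer (2015)
10. Lu, P., Bremer, J., Chen, H.: Deciding determinism of regular languages. Theory Comput. Syst. **57**(1), 97–139 (2015)
11. Staworko, S., Boneva, I., Labra Gayo, J.E., Hym, S., Prud'hommeaux, E.G., Solbrig, H.: Complexity and expressiveness of ShEx for RDF. In: ICDT 2015. LIPIcs, vol. 31, pp. 195–211 (2015)
12. Wang, X., Chen, H.: Inferring deterministic regular expression with counting. In: ER 2018. LNCS, vol. 11157, pp. 184–199. Springer (2018)
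13. Wang, X., Chen, H.: Learning restricted deterministic regular expressions with counting. In: WISE 2019. LNCS, vol. 11881, pp. 98–114. Springer (2019)
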